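# EXPONENTIAL CONVERGENCE OF SEMIDEFINITE APPROXIMATIONS FOR GIBBS MEASURES OF POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $V$ be a polynomial on $\mathbb R^n$. The moments of the probability measure proportional to $e^{-V}$ can be bounded from both sides by semidefinite programs, in which integration by parts takes the place of the first order optimality conditions. We prove that these bounds converge exponentially fast in the relaxation order $k$ whenever the leading form of $V$ is positive definite. When the leading form is $\sum_i x_i^{2m+2}$, as in the perturbation method of Jibetean and Laurent, we determine the exact worst-case rate. It depends only on $m$, and for quartics it is $(2-\sqrt3)^{k+o(k)}$. If moreover the lower degree terms are sparse with bounded coefficients, order $O(n+\log(1/\varepsilon))$ gives the moments of fixed degree within $\varepsilon$. If these coefficients are also small, order $O(\log(1/\varepsilon))$ suffices, independently of $n$.

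## 1. INTRODUCTION

Let $V\in\mathbb R[x_1,\dots,x_n]$ have degree $D=2m+2\ge4$. Throughout, $V$ is *stably bounded from below* [16], meaning that its leading form $\tilde V$ is positive definite. We study the computation of

$$\mu(f):=\frac{\int f e^{-V}dx}{\int e^{-V}dx}\tag{1}$$

for polynomials $f$. This is unconstrained minimization at positive temperature: if $V$ is replaced by $V/T$, then $\mu$ concentrates at the global minimizers as $T\downarrow0$.

Set $A_if:=\partial_if-f\,\partial_iV$. Integration by parts gives the *Schwinger–Dyson equations* $\mu(A_if)=0$. Let $\mathcal F_k=\mathcal F_k(V)$ be the set of linear functionals $L$ on the polynomials of degree at most $2k$ such that

$$L(1)=1,\qquad L(q^2)\ge0\ \ (\deg q\le k),\qquad L(A_if)=0\ \ (\deg f\le 2k-D+1,\ i\le n).\tag{2}$$

Minimizing and maximizing $L(f)$ over $\mathcal F_k$ are semidefinite programs, and their values enclose $\mu(f)$. The question is how fast the error

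$$\varepsilon_k(f):=\sup_{L\in\mathcal F_k}|L(f)-\mu(f)|$$

tends to zero.

### 1.1. Some known results

To minimize a polynomial $p$ of degree $2m$, Jibetean and Laurent [10] use the perturbation $p_\lambda=p+\lambda\sum_ix_i^{2m+2}$ of Hanzon and Jibetean [7], together with the equations $L(f\,\partial_ip_\lambda)=0$. This is (2) for $V=p_\lambda/T$ at $T=0$. The equations express every moment in terms of those indexed by

$$\mathcal B:=\{0,1,\dots,2m\}^n,$$

and the relaxation of order $2nm$ is exact. Hua and Qu [8] extend this bound to other finite varieties.

For measures with a density, equations obtained by integration by parts were used by Lasserre [13] and, for stationary diffusions, by Kuntz et al. [12]. They greatly accelerate convergence in practice. The general error bounds of Schlosser, Tacchi and Lazarev [19], which concern compact sets, are polynomial in $1/k$.

In physics, relaxations like (2) are known as the *bootstrap* [1, 11], and exponential convergence is commonly observed. Berenstein and Rodriguez [2] discuss this phenomenon for integrals in one variable. For spins taking finitely many values, convergence is proved by Cho and Sun [4], and rates under mixing assumptions by Fawzi and Fawzi [5]. For $n=1$, the equations in (2) amount to Freud's equations for orthogonal polynomials. In the even quartic case these have a unique positive solution [14], and $2+\sqrt3$ is familiar as their rate of instability. We know of no earlier proof of an exponential rate for (2) in several variables.

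### 1.2. Our approach

Define

$$\chi_m(w):=\sum_{l=0}^m\binom{2m+1}{m-l}\sum_{i=-l}^{l}w^i .\tag{3}$$

The binomial coefficients decrease strictly with $l$. Summation by parts therefore writes $\chi_m$ on the unit circle as a positive combination of Fejér kernels, including the constant one. So $\chi_m$ has no root on the circle and, by symmetry, it has $m$ roots outside. Let $\rho_m>1$ be their smallest modulus. For instance, $\chi_1=w+4+w^{-1}$ gives $\rho_1=2+\sqrt3$, and $\rho_2\approx3.693$.

We prove three results.

**(I)** For every $V$ that is stably bounded from below, $\varepsilon_k(f)$ decays exponentially. For some $f$ the decay is no faster than exponential (Theorem 4).

**(II)** Suppose that

$$V=\sum_{i=1}^nx_i^D+g,\qquad \deg g<D.\tag{4}$$

Then $\max_{\beta\in\mathcal B}\varepsilon_k(x^\beta)=\rho_m^{-k+o(k)}$, for every $n$ and $g$ (Theorem 12).

**(III)** Suppose also that each variable occurs in a bounded number of monomials of $g$, and that the coefficients are bounded. For $1<\tau<\rho_m$ and monomials $f$ of fixed degree, $\varepsilon_k(f)\le C^n\tau^{-k}$. If the coefficients are below a threshold independent of $n$, then $\varepsilon_k(f)\le C\tau^{-k}$. In both bounds $C$ is independent of $n$ (Theorem 11).

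The first bound in (III) is the counterpart at positive temperature of the bound $2nm$ in [10].

For (I), we solve the equation $\sum_iA_iu_i=f-\mu(f)$ in entire functions, and we show that positivity bounds the Fourier transform of $L$ on a large ball. For (II) and (III), the basis $\mathcal B$ lets us extend $L$ to an exact solution of all the equations. We can then remove the interaction $g$ and treat one variable at a time.

### 1.3. Contents of the paper

Section 2 collects facts about entire functions, solutions and recurrences. Section 3 proves (I). Section 4 proves (II) and (III), and ends with an application to minimization and two examples.

## 2. PRELIMINARIES

The letters $C$ and $c$ denote positive constants whose values may change. A *solution* is a linear functional on $\mathbb R[x]$ that vanishes on all the polynomials $A_if$.

### 2.1. Entire functions

For an entire function $F=\sum_\alpha F_\alpha x^\alpha$ and for $B\ge1$, $\eta>0$, set

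$$\|F\|_B:=\sum_\alpha|F_\alpha|B^{|\alpha|}(\alpha!)^{1/D},\qquad |F|_\eta:=\sup_{z\in\mathbb C^n}|F(z)|e^{-\eta\sum_i|z_i|^D}.$$

Let $\mathcal E$ be the space of those $F$ with $\|F\|_B<\infty$ for all $B$.

**LEMMA 1.**

(i) $\|F_1\cdots F_r\|_B\le\prod_j\|F_j\|_{rB}$.

(ii) *For each $B$ there is $\eta>0$, independent of $n$, such that $\|F\|_B\le2^N|F|_\eta$ whenever $F$ depends on $N$ variables. In particular, $e^h\in\mathcal E$ if $h$ is a polynomial of degree less than $D$.*

(iii) *Given $V$ and $B$, there is $C$ such that $\|q\|_B^2\le C^k\mu(q^2)$ for all $k\ge1$ and all real $q$ of degree at most $k$.*

(iv) *If $E$ is the Taylor polynomial of $F$ of degree $\lfloor t\rfloor$ and $B'\ge2B$, then $\|F^2-E^2\|_B\le2(2B/B')^t\|F\|_{B'}^2$.*

*Proof.* (i) follows from the multinomial theorem.

For (ii), Cauchy's estimate gives $|F_\alpha|\le|F|_\eta\prod_i(e\eta D/\alpha_i)^{\alpha_i/D}$. Choose $\eta$ with $B(e\eta D)^{1/D}=1/2$ and sum over $\alpha$.

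For (iii), put $\tilde q(y)=q(k^{1/D}y)$. Then $\|q\|_B\le B^k\sum_\alpha|\tilde q_\alpha|$. Expanding in Legendre polynomials bounds this by $C^k\|\tilde q\|_{L^2([-1,1]^n)}$. Finally, the density of $\mu$ is at least $e^{-Ck}$ on $[-k^{1/D},k^{1/D}]^n$.

For (iv), apply (i) to $(F-E)(F+E)$. ∎

Call a functional $\Lambda$ *bounded* if $|\Lambda(f)|\le C\|f\|_B$ for some $B,C$. It then extends continuously to $\mathcal E$. Since $\|\partial_iF\|_B\le\|F\|_{2B}$, a bounded solution vanishes on $A_i\mathcal E$. Integration against a density that is $O(e^{-c|x|^D})$ is bounded, and its extension is again the integral, by dominated convergence.

### 2.2. Solutions and standard monomials

The next lemma carries the monomial basis of [10] over to positive temperature. The dimension count is classical; see Pham [17].

**LEMMA 2.** *Let $V$ be as in (4). Any choice of the values $\Lambda(x^\beta)$, $\beta\in\mathcal B$, defines a unique solution $\Lambda$. If $L\in\mathcal F_k$, $K\le2k$, and $\Lambda(x^\beta)=L(x^\beta)$ for all $\beta\in\mathcal B$ with $|\beta|\le K$, then $\Lambda=L$ in degree at most $K$.*

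*Proof.* The operators $A_i=e^V\partial_ie^{-V}$ commute. The leading form of $A^\gamma x^\beta$ is $(-D)^{|\gamma|}x^{\beta+(D-1)\gamma}$. Hence these polynomials, for $\gamma\in\mathbb Z_+^n$ and $\beta\in\mathcal B$, form a basis of $\mathbb R[x]$ compatible with the degree. The solutions are the functionals vanishing on the basis elements with $\gamma\ne0$, and $L$ vanishes on all such elements of degree at most $2k$. ∎

Let $\nu$ be the measure (1) for $n=1$ and $V=x^D$. We also write $\nu$ for its tensor powers. A solution $\ell$ for $V=x^D$ satisfies $\ell(x^{D-1})=0$ and $D\ell(x^a)=(a-D+1)\ell(x^{a-D})$ for $a\ge D$. So it is bounded, and

$$|\ell(x^a)-\ell(1)\nu(x^a)|\le(a!)^{1/D}|\ell|_*,\qquad\text{where }\ |\ell|_*:=\max_{b\le2m}|\ell(x^b)-\ell(1)\nu(x^b)|.\tag{5}$$

### 2.3. Linear recurrences

We need a uniform version of the Poincaré–Perron theorem.

**LEMMA 3.** *Let $M_l\to M$ be square matrices, and let $0<\theta_1<\theta_2$ be such that no eigenvalue of $M$ has modulus in $[\theta_1,\theta_2]$. Let $U$ be the invariant subspace for the eigenvalues of larger modulus. Let $\ell\mapsto(y_l)$ be a linear map from a finite dimensional normed space $S$ to the solutions of $y_{l+1}=M_ly_l$. Assume that $y_l=O(\theta_1^l)$ only for $\ell=0$.*

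*Then $\dim S\le\dim U$. Moreover, uniformly for $\|\ell\|=1$, we have $\|y_l\|\ge c\theta_2^l$ for large $l$, and the distance from $y_l/\|y_l\|$ to $U$ tends to zero.*

*Proof.* Write $y=u+v$, with $u\in U$ and $v$ in the complementary invariant subspace. Choose norms and $0<\delta<\theta_2-\theta_1$ such that
$$\|Mu\|\ge(\theta_2+\delta)\|u\|,\qquad\|Mv\|\le(\theta_1-\delta)\|v\|,\qquad\|y\|=\max(\|u\|,\|v\|).$$
We have $\delta_l:=\|M_l-M\|\le\delta$ for $l\ge l_0$.

If $\|u_l\|\le\|v_l\|$ for all $l\ge l_0$, then $y_l=O(\theta_1^l)$. So for $\ell\ne0$ we have $\|u_l\|>\|v_l\|$ for some $l\ge l_0$. For such $l$,
$$\|u_{l+1}\|\ge\theta_2\|u_l\|,\qquad \frac{\|v_{l+1}\|}{\|u_{l+1}\|}\le\frac{\theta_1}{\theta_2}\frac{\|v_l\|}{\|u_l\|}+\frac{\delta_l}{\theta_2}<1 .$$
The condition $\|u_l\|>\|v_l\|$ thus persists, and it is open in $\ell$. By compactness it holds at a common index on the whole unit sphere of $S$. At that index the map $\ell\mapsto u_l$ is injective. The two displayed inequalities give the remaining claims. ∎

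## 3. EXPONENTIAL CONVERGENCE

**THEOREM 4.** *Let $V$ be stably bounded from below, of degree $D\ge4$. There are $0<a<b<1$, depending only on $V$, such that $\varepsilon_k(f)=O(b^k)$ for every polynomial $f$, while $\varepsilon_k(f)\ge a^k$ for some polynomial $f$ and all large $k$.*

### 3.1. Two estimates

**LEMMA 5.** *There is $C_1$ such that $|L(x^\alpha)|\le(C_1|\alpha|)^{|\alpha|/D}$ for all large $k$, all $L\in\mathcal F_k$ and $1\le|\alpha|\le k$.*

*Proof.* Put $\omega=1+|x|^2$ and $M_j=L(\omega^j)\ge1$. For suitable $c$ and $C$, the homogenization of $h=x\cdot\nabla V+C-c\,\omega^{D/2}$ is positive definite. By Reznick's theorem [18], there is $j_0$ such that $\omega^jh$ is a sum of squares for all $j\ge j_0$. The equations $L(A_i(x_i\omega^j))=0$ give $L(\omega^j\,x\cdot\nabla V)\le(n+2j)M_j$. Hence
$$M_{j+D/2}\le C(j+1)M_j\qquad(j_0\le j\le k-D/2).$$

Since $L(\omega^{j-1}(\omega-t)^2)\ge0$ for real $t$, the ratios $M_{j+1}/M_j$ are nondecreasing. So they are at most $C(j+1)^{2/D}$ for all $j\le k-D/2$. Finally, $|L(x^\alpha)|\le M_{\lceil|\alpha|/2\rceil}$ by the Cauchy–Schwarz inequality. ∎

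**LEMMA 6.** *There is $C_2$, depending only on $V$, with the following property. For every polynomial $f$ there are entire functions $u_1,\dots,u_n$ and a constant $C_f$ such that $\sum_jA_ju_j=f-\mu(f)$ and*
$$|u_j(x+\mathrm iy)|\le C_f(1+|x|)^{\deg f+1}e^{C_2|y|^D}\qquad(x,y\in\mathbb R^n).$$

*Proof.* We use Bogovskiĭ's formula [3] with an entire kernel. Let $\varphi=(f-\mu(f))e^{-V}$, and let $\psi$ be the probability density proportional to $\exp(-N\sum_jx_j^D)$, with $N$ large. Define
$$u(z):=e^{V(z)}\int_{\mathbb R^n}\int_0^1w\,\varphi(z-sw)\,\psi(z+(1-s)w)\,ds\,dw .$$
The divergence in $z$ of the integrand is $-\partial_s[\varphi(z-sw)\psi(z+(1-s)w)]$. Since $\int\varphi=0$ and $\int\psi=1$, we get $\operatorname{div}(e^{-V}u)=\varphi$, which is the required equation. The bound below justifies this computation and shows that $u$ is entire.

Put $z=x+\mathrm iy$ and $v=z+(1-s)w$. Then
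$$V(z)-V(z-sw)=\int_{1-s}^1w\cdot\nabla V(v-tw)\,dt .$$
By Euler's identity, $w\cdot\nabla\tilde V(-tw)=-Dt^{D-1}\tilde V(w)$. So, by Young's inequality, the real part of the last integrand is at most $-ct^{D-1}|w|^D+C|w|(1+|v|)^{D-1}$. Integrating and using Young's inequality again,
$$\operatorname{Re}\big(V(z)-V(z-sw)\big)\le-cs|w|^D+C(1+|v|^D).$$

Also $\operatorname{Re}\sum_jv_j^D\ge c|\operatorname{Re}v|^D-C|y|^D$. For $N$ large, the integrand defining $u$, including the factor $e^{V(z)}$, is therefore at most
$$C_f|w|(1+|z|+|w|)^{\deg f}\exp\big(-cs|w|^D-|x+(1-s)w|^D+C|y|^D\big).$$
Integrate over $w$, using the first term of the exponent for $s\ge1/2$ and the second for $s\le1/2$. ∎

### 3.2. Proof of Theorem 4

*Upper bound.* Let $k$ be large, $L\in\mathcal F_k$ and $K=\lfloor k/2\rfloor$. Let $L_K$ agree with $L$ on monomials of degree at most $K$ and vanish on all others. Consider the polynomial $\phi(\xi):=L_K(e^{\mathrm i\xi\cdot x})$. Put $R=c_0k^{1-1/D}$, where $c_0>0$ is so small that

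$$\frac{(2\|\xi\|_1)^l(C_1k)^{l/D}}{l!}\le e^{-k}\qquad(k/3\le l\le k,\ \ \xi\in\mathbb C^n,\ |\xi|\le R).\tag{6}$$

We make two observations.

(a) *Each derivative $\partial^\gamma\phi$ is $O(1)$ on the real ball $|\xi|\le R$.* Indeed, $\partial^\gamma\phi=L((\mathrm ix)^\gamma E)$, where $E$ is the Taylor polynomial of $e^{\mathrm i\xi\cdot x}$ of degree $K-|\gamma|$. So $|\partial^\gamma\phi|^2\le L(x^{2\gamma})L(E\bar E)$. The terms of $E\bar E-1$ have degrees between $k/3$ and $k$. Hence $L(E\bar E)\le2$ by Lemma 5 and (6).

(b) *Each derivative of $L_K(A_je^{\mathrm i\xi\cdot x})$ is $k^{O(1)}e^{-k}$ for $|\xi|\le R/2$.* Indeed, $L_K(A_j(\xi\cdot x)^l)$ vanishes unless $K-D+1<l\le K+1$. Apply Lemma 5, (6) and Cauchy's estimate.

Fix a smooth function $\vartheta$ supported in the unit ball and equal to $1$ for $|\xi|\le1/2$. Let $\varrho$ be the Schwartz function with
$$\hat\varrho(\xi):=\int e^{\mathrm i\xi\cdot x}\varrho\,dx=\vartheta(\xi/R)\phi(\xi).$$
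Its moments up to degree $K$ are those of $L$. By Lemma 6,
$$L(f)-\mu(f)=\sum_j\int u_jt_j\,dx,\qquad\text{where }\ t_j:=-\partial_j\varrho-\varrho\,\partial_jV .$$
The function $\hat t_j=(\mathrm i\xi_j-\partial_jV(-\mathrm i\partial_\xi))\hat\varrho$ is supported in $|\xi|\le R$. By (a), its derivatives are $O(R)$. For $|\xi|\le R/2$ it equals the function in (b).

Use a fixed smooth partition of unity in $\xi/R$ to split $\hat t_j$ into $2n+1$ pieces. One piece is supported in $|\xi|\le R/2$, and by (b) it contributes $k^{O(1)}e^{-k}$. Each other piece $\hat t$ is supported in a half-space $\pm\xi_l\ge R/(4n)$. For such a piece, move the domain of integration to $\mathbb R^n+\mathrm iy$, where $y=\mp\delta k^{1/D}e_l$. Integration by parts in the Fourier inversion formula gives
$$|t(x+\mathrm iy)|\le k^{O(1)}(1+|x|)^{-\deg f-n-2}e^{-c_0\delta k/(4n)}.$$
So this piece contributes at most $k^{O(1)}\exp(C_2\delta^Dk-c_0\delta k/(4n))$. For a small $\delta>0$, independent of $f$, this is exponentially small.

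*Lower bound.* Let $\zeta=e^{2\pi\mathrm i/D}$ and $\Lambda(f)=\int f(\zeta x)e^{-V(\zeta x)}dx$. This is a bounded complex solution. The ratio of its values at $e^{V-\tilde V}\sum_ix_i^2$ and $e^{V-\tilde V}$ is $\zeta^2\ne1$ times the same ratio for $\mu$. So $\Lambda$ is not a multiple of $\mu$.

Thus the real or the imaginary part of $\Lambda-\Lambda(1)\mu$ is a bounded solution $\ell\ne0$ with $\ell(1)=0$. By Lemma 1, $|\ell(q^2)|\le C^k\mu(q^2)$ for $\deg q\le k$. Hence $\mu+C^{-k}\ell\in\mathcal F_k$, and any $f$ with $\ell(f)\neq0$ will do. ∎

## 4. APPLICATION TO PERTURBED POLYNOMIALS

From now on $V$ has the form (4), with $g(0)=0$.

### 4.1. One variable

**THEOREM 7.** *Let $n=1$, $V=x^D$ and $1<\tau<\rho_m<\sigma$.*

(i) *There is $C$ such that $|L|_*\le C\tau^{-k}$ for all large $k$ and all $L\in\mathcal F_k$.*

(ii) *There are a solution $\ell\ne0$ with $\ell(1)=0$ and a constant $C$ such that $|\ell(q^2)|\le C\sigma^k\nu(q^2)$ whenever $\deg q\le k$.*

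*Proof.* Let $\pi_j$ be the orthonormal polynomials of $\nu$. They satisfy $x\pi_j=a_{j+1}\pi_{j+1}+a_j\pi_{j-1}$, and we let $X$ be the corresponding Jacobi matrix. By a theorem of Magnus [15], $a_j/j^{1/D}$ has a finite positive limit.

Let $S$ be the space of solutions with $\ell(1)=0$, normed by $|\cdot|_*$. It has dimension $2m$. For $\ell\in S$ put $r_{ij}=\ell(\pi_i\pi_j)$.

*Step 1: a recurrence.* Expanding $x\pi_i\pi_j$ in two ways gives

$$a_{i+1}r_{i+1,j}-a_{j+1}r_{i,j+1}=a_jr_{i,j-1}-a_ir_{i-1,j}.\tag{7}$$

Let $W=DX^{D-1}$ be the matrix of multiplication by $V'$. Integration by parts gives $\pi_i'=\sum_{j<i}W_{ij}\pi_j$. So the equation $\ell(A_1(\pi_i\pi_j))=0$ reads

$$\sum_{t\text{ odd},\ |t|<D}\operatorname{sgn}(t)\big(W_{i,i+t}\,r_{i+t,j}+W_{j,j+t}\,r_{i,j+t}\big)=0.\tag{8}$$

Moreover, $W_{i,i+t}/(Da_i^{D-1})\to\binom{D-1}{(D-1+t)/2}$ as $i\to\infty$.

Call $i+j$ the *level* of $r_{ij}$, and consider only the band $0\le i-j\le D$. The equations (7) with $1\le i-j<D$ relate neighbouring entries of one level to entries two levels below. The equation (8) with $i-j\in\{0,1\}$ expresses a positive combination of entries of one level through the preceding $2D-2$ levels. Together they determine that level. This remains true for the normalized equations in the limit $i\to\infty$.

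Let $y_l$ be the vector of band entries of levels $2l,\dots,2l+2D-1$. We conclude that $y_{l+1}=M_ly_l$ for large $l$, where $M_l$ tends to a matrix $M$.

*Step 2: the limit.* Let $U$ be the invariant subspace of $M$ for the eigenvalues of modulus greater than $1$. A vector of $U$ extends to a solution of the limit equations on all integer levels, which tends to zero at $-\infty$.

The limit of (7) says that $r_{i+1,j}-r_{i,j+1}$ is unchanged when $i$ and $j$ both decrease by one. So this difference vanishes, and $r_{ij}=h_{i+j}$ for a sequence $h$. The limit of (8) is then a recurrence for $h$ with symbol
$$\sum_{l=0}^m\binom{2m+1}{m-l}(\zeta^{2l+1}-\zeta^{-2l-1})=(\zeta-\zeta^{-1})\chi_m(\zeta^2).$$
Since $h$ tends to zero at $-\infty$, the first factor can be cancelled. Writing $\chi_m=\sum_i\gamma_iw^i$, where every $\gamma_i$ is positive, we get

$$\sum_{i=-m}^m\gamma_ih_{t+2i}=0\qquad(t\in\mathbb Z).\tag{9}$$

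The matrix $M$ acts on $h$ as the shift by two. So its eigenvalues on $U$ are roots of $\chi_m$, with at most twice their multiplicity. In particular, no eigenvalue of $M$ has modulus in $(1,\rho_m)$, and at most $2m-2$ have modulus greater than $\rho_m$.

The vector $y_l$ contains the matrix $(r_{ij})_{l\le i,j\le l+2m}$. *For a nonzero vector of $U$, this matrix is not positive semidefinite.* Otherwise (9) would force its diagonal to vanish, and hence the whole matrix. Then (9) would give $h=0$.

*Step 3: if $\theta>1$ and $y_l=O(\theta^l)$, then $|\ell(q^2)|\le C\theta^k\nu(q^2)$ for $\deg q\le k$.* Let $v_i=(r_{i0},\dots,r_{ii},0,\dots)$, with the Euclidean norm. By (7),
$$v_{i+1}=\frac{1}{a_{i+1}}Xv_i-\frac{a_i}{a_{i+1}}v_{i-1}+O(\theta^i).$$
Indeed, the error lies in the coordinates $i$ and $i+1$ and involves only band entries.

Fix $N$ with $2N+3<\theta^N$. During $N$ steps starting at $i$, we may replace $X$ by its truncation to the indices at most $i+N$. This truncation has norm at most $(2+o(1))a_i$. So each of these steps acts on pairs of consecutive vectors by
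$$\begin{pmatrix}H&-I\\ I&0\end{pmatrix}+o(1),$$
for one symmetric matrix $H$ with $\|H\|\le2$. The blocks of the $N$-th power of the displayed block matrix are Chebyshev polynomials of the second kind in $H/2$. So this power has norm at most $2N+2$.

For large $i$ we obtain $\|(v_{i+N},v_{i+N-1})\|\le(2N+3)\|(v_i,v_{i-1})\|+O(\theta^i)$. Thus $v_i=O(\theta^i)$, and the matrix $(r_{ij})_{i,j\le k}$ has norm $O(\theta^k)$.

*Step 4: conclusion.* For (ii), apply Lemma 3 with $\theta_1<\theta_2<\sigma$ just above $\rho_m$. Since $\dim S>2m-2$, some $\ell\ne0$ has $y_l=O(\sigma^l)$. Step 3 gives the claim.

For (i), take $b$ from Theorem 4 and choose $1<\theta_1<\min(\tau,1/b)$. Suppose that $y_l=O(\theta_1^l)$. Step 3 then gives $\nu+c\theta_1^{-k}\ell\in\mathcal F_k$, and Theorem 4 forces $\ell=0$. So Lemma 3 applies with $\theta_2=\tau$.

By Step 2 and compactness, the smallest eigenvalue of the matrix contained in a unit vector of $U$ is at most a negative constant. Hence, for large $l$ and every $\ell$ with $|\ell|_*=1$, there is $q$ such that
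$$\deg q\le l+2m,\qquad\nu(q^2)=1,\qquad\ell(q^2)\le-c\tau^l .$$
By Lemma 2, any $L\in\mathcal F_k$ is the restriction of $\nu+|L|_*\ell$ for such an $\ell$. Take $l=k-2m$ and use $L(q^2)\ge0$. ∎

### 4.2. Several variables

Call $V$ *$(s,J)$-sparse* if each variable occurs in at most $s$ monomials of $g$, and all coefficients of $g$ have absolute value at most $J$. Fix such a $V$ and a number $1<\tau<\rho_m$. In the next three statements, all constants depend only on $m,s,J,\tau$.

**LEMMA 8.** *There is $B$ with the following property. If $2k\ge D$ and $L\in\mathcal F_k$, then some solution $\Lambda$ agrees with $L$ in degree at most $2k-D$ and satisfies $|\Lambda(F)|\le\|F\|_B$. The same bound holds for $\mu$.*

*Proof.* Let $\alpha$ have even entries and $|\alpha|\le2k-D$. Put $y_i=L(x_i^Dx^\alpha)\ge0$. By (2),
$$Dy_i=(\alpha_i+1)L(x^\alpha)-L(x^\alpha x_i\partial_ig).$$
Hurwitz's form of the arithmetic-geometric mean inequality [9] shows that
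$$\sum_j\gamma_jx_j^D+(D-|\gamma|)t^D\pm Dt^{D-|\gamma|}x^\gamma$$
is a sum of squares for $|\gamma|<D$ and $t>0$. With $t$ a large constant, this gives $|L(x^\alpha x_i\partial_ig)|\le CL(x^\alpha)+\max_jy_j$. Taking the maximum over $i$, we find
$$y_i\le Cu^DL(x^\alpha),\qquad\text{where }\ u:=(1+\max_j\alpha_j)^{1/D}.$$

The polynomial $u^2+u^{2-D}x_i^D-x_i^2$ is univariate and nonnegative, hence a sum of squares. Therefore $L(x_i^2x^\alpha)\le Cu^2L(x^\alpha)$. For $\beta\in\mathcal B$ with $|\beta|\le2k-D$, split $x^\beta$ into two monomials of degree at most $k-D/2$. Their exponents are bounded, so the last estimate and the Cauchy–Schwarz inequality give $|L(x^\beta)|\le C^{|\beta|}$.

Let $\Lambda$ be the solution with these values, and with $\Lambda(x^\beta)=0$ for all other $\beta\in\mathcal B$. By Lemma 2, it agrees with $L$ in degree at most $2k-D$. We prove $|\Lambda(x^\alpha)|\le\|x^\alpha\|_B$ by induction on $|\alpha|$.

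For $\alpha\in\mathcal B$ this holds if $B\ge C$. Otherwise choose $i$ with $\alpha_i$ maximal, and put $\alpha'=\alpha-(D-1)e_i$. Then
$$D\Lambda(x^\alpha)=\Lambda(\partial_ix^{\alpha'}-x^{\alpha'}\partial_ig).$$
The argument on the right has at most $s+1$ terms, all of degree less than $|\alpha|$. Since $\alpha_i$ is maximal, each has norm at most $(C/B)\|x^\alpha\|_B$. So the induction works for $B$ large.

The claim for $\mu$ follows because $\mu\in\mathcal F_k$ for all $k$. ∎

Fix $L$ and $\Lambda$ as in Lemma 8. For $I\subseteq\{1,\dots,n\}$, let $g_I$ be the sum of the terms of $g$ that involve a variable from $I$, and write $g_i=g_{\{i\}}$. Let $\nu_i$ denote integration in $x_i$ against $\nu$.

**LEMMA 9.** *There are $B_1$ and $C$ such that $|\Lambda(e^{g_i}(F-\nu_iF))|\le C\tau^{-k}\|F\|_{B_1}$ for all $i$ and all $F\in\mathcal E$.*

*Proof.* For a polynomial $h$ not involving $x_i$, put $\ell_h(f)=\Lambda(e^{g_i}h\,f(x_i))$. We have
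$$A_i(e^{g_i}hf)=e^{g_i}h\,(f'-Dx_i^{D-1}f).$$
So $\ell_h$ is a solution for the univariate polynomial $x^D$. By (5), linearity and continuity, it suffices to show that

$$|\ell_w|_*\le C\tau^{-k}\|w\|_{B_1}\quad\text{for all monomials }w\text{ not involving }x_i.\tag{10}$$

Choose $\tau_1<\rho_m$ and $\delta\in(0,1/3)$ with $\tau_1^{1-3\delta}=\tau$. Choose $B_1\ge5B$ with $(2B/B_1)^\delta\le1/\tau$. By Lemma 1, $|\ell_w|_*\le C\|w\|_{2B}$. This proves (10) when $k$ is bounded or $\deg w>\delta k$.

Now let $k$ be large, and let $v$ be a polynomial of degree at most $\delta k$ not involving $x_i$. Let $E$ be the Taylor polynomial of $e^{g_i/2}$ of degree $\lfloor\delta k\rfloor$. If $q=q(x_i)$ has degree at most $k':=\lfloor(1-3\delta)k\rfloor$, then $\Lambda((Evq)^2)=L((Evq)^2)\ge0$. Hence
$$\ell_{v^2}(q^2)\ge-\|e^{g_i}-E^2\|_{5B}\|v\|_{5B}^2\|q\|_{5B}^2\ge-C\|v\|_{B_1}^2\,\nu(q^2).$$
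The last step uses Lemma 1(iii) for $\nu$, and Lemma 1(iv) with $B'$ large.

So $\ell_{v^2}+2C\|v\|_{B_1}^2\nu$ is a nonnegative multiple of an element of $\mathcal F_{k'}(x^D)$, and its value at $1$ is $O(\|v\|_{B_1}^2)$. Theorem 7(i) gives $|\ell_{v^2}|_*\le C\tau^{-k}\|v\|_{B_1}^2$. Now (10) follows from the identity $4tw=(w+t)^2-(w-t)^2$ with $t=\|w\|_{B_1}$. ∎

We will use the following consequence of Young's inequality. For every $\eta>0$ and every set $Y$ of exponents of $g$,

$$\max(J,1)\sum_{\alpha\in Y}|z^\alpha|\le C_\eta|Y|+\frac\eta2\sum_i|z_i|^D.\tag{11}$$

**COROLLARY 10.** *There are $\eta\in(0,1/2]$ and $C_0\ge4$ such that*
$$|\Lambda(e^{g_I}(F-\nu(F)))|\le C_0^{|I|}\tau^{-k}|F|_\eta$$
*for every $I$ and every $F\in\mathcal E$ depending only on the variables in $I$.*

*Proof.* Choose $\eta\le1/2$ so that Lemma 1(ii) holds for $B_1$ and $2\eta$. Integrate the variables of $I$ one at a time. This writes $F-\nu(F)=\sum_{i\in I}(F_i-\nu_iF_i)$, where $|F_i|_\eta\le2^{|I|}|F|_\eta$ because $\nu(e^{\eta x^D})\le2$.

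The polynomial $g_I-g_i$ does not involve $x_i$. So the $i$-th term is bounded by applying Lemma 9 to $G=e^{g_I-g_i}F_i$. This function depends on at most $(1+sD)|I|$ variables, and $|G|_{2\eta}\le C^{|I|}|F|_\eta$ by (11). Lemma 1(ii) completes the proof. ∎

**THEOREM 11.** *Fix $m,s,r$ and $1<\tau<\rho_m$. Let $V$ be as in (4), let $f$ be a monomial of degree at most $r$, and let $2k\ge r+D$.*

(i) *If $V$ is $(s,J)$-sparse, then $\varepsilon_k(f)\le C^n\tau^{-k}$, where $C=C(m,s,r,\tau,J)$.*

(ii) *There is $J_0=J_0(m,s,\tau)>0$ such that, if $V$ is $(s,J_0)$-sparse, then $\varepsilon_k(f)\le C\tau^{-k}$, where $C=C(m,s,r,\tau)$.*

*Proof.* (i) Apply Corollary 10 with $I=\{1,\dots,n\}$ and $F=(f-\mu(f))e^{-g}$. Here $\nu(F)=0$, and $|F|_\eta\le C^n$ by Lemma 8 and (11).

(ii) We use the Kirkwood–Salsburg argument for polymer systems [6], with an error term. Take the constants above for $J=1$, and let $J_0\le1$. Put
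$$\Delta:=\Lambda-\mu,\qquad R(I):=\Delta(e^{g_I}),\qquad \Theta:=\max_IC_0^{-|I|}|R(I)|.$$
Then $R(\emptyset)=0$. The expression in Corollary 10 vanishes for $\mu$, so that corollary also holds for $\Delta$.

Write $g=\sum_\alpha c_\alpha x^\alpha$. For a set $Y$ of exponents of $g$, put $u_Y=\prod_{\alpha\in Y}(e^{-c_\alpha x^\alpha}-1)$. Each factor has modulus at most $J_0e^{|z^\alpha|}$ at $z\in\mathbb C^n$. So $|u_Y|_{\eta/2}\le(CJ_0)^{|Y|}$ by (11).

Let $f$ depend on the variables in a set $Z$ disjoint from $I$. Call $Y$ a *cluster* if its monomials avoid $I$, and each of them is linked to $Z$ by a chain of monomials of $Y$ with overlapping supports. Let $\bar Y$ be the union of $Z$ and these supports. Then $|\bar Y|\le|Z|+D|Y|$. A cluster with $t$ elements is determined by inspecting at most $s(|Z|+Dt)$ monomials in turn. So there are at most $2^{s(|Z|+Dt)}$ such clusters.

Expand $e^{g_I-g}$ as the sum of the $u_{Y'}$ over all sets $Y'$ avoiding $I$. Grouping the terms by the largest cluster contained in $Y'$ gives

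$$\Delta(e^{g_I}f)=\sum_{\text{clusters }Y}\Delta\big(e^{g_{I\cup\bar Y}}f\,u_Y\big).\tag{12}$$

Use Corollary 10 and the bound $|\nu(fu_Y)|\le2^{|\bar Y|}|fu_Y|_\eta$. The term of $Y$ in (12) then has modulus at most

$$C_0^{|I|}(2C_0)^{|\bar Y|}(CJ_0)^{|Y|}\,|f|_{\eta/2}\,(\Theta+\tau^{-k}).\tag{13}$$

First take $f=1$ and $Z=\{i\}$. The term of $Y=\emptyset$ is $R(I\cup\{i\})$. For $J_0$ small, the other terms sum to at most $C_0^{|I|}(\Theta+\tau^{-k})$ in modulus. Thus
$$|R(I\cup\{i\})|\le C_0^{|I|}(2\Theta+\tau^{-k}).$$
Since $C_0\ge4$, this gives $4\Theta\le2\Theta+\tau^{-k}$, and so $\Theta\le\tau^{-k}$.

Now take $I=\emptyset$ and the given monomial $f$, with $Z$ its support. By (12) and (13), $|\Delta(f)|\le C\tau^{-k}$. ∎

**THEOREM 12.** *Let $V$ be any polynomial of the form (4). Then $\limsup_k\varepsilon_k(f)^{1/k}\le1/\rho_m$ for every polynomial $f$, and*
$$\lim_{k\to\infty}\Big(\max_{\beta\in\mathcal B}\varepsilon_k(x^\beta)\Big)^{1/k}=\frac1{\rho_m}.$$

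*Proof.* Every such $V$ is $(s,J)$-sparse for some $s$ and $J$. So the upper bounds follow from Theorem 11(i).

For the lower bound, let $\sigma>\rho_m$ and $\delta>0$, and take $\ell$ from Theorem 7(ii). Put
$$\Lambda_0:=\ell\otimes\nu\otimes\dots\otimes\nu,\qquad\Lambda_1(f):=\Lambda_0(e^{-g}f).$$
Then $\Lambda_1$ is a bounded solution for $V$. Evaluating it on the functions $e^gf(x_1)$ shows that it is not a multiple of $\mu$.

Expanding a polynomial $Q$ in orthonormal polynomials of $x_2,\dots,x_n$ gives $|\Lambda_0(Q^2)|\le C\sigma^{\deg Q}\nu(Q^2)$. Take $Q=Eq$, where $\deg q\le k$ and $E$ is the Taylor polynomial of $e^{-g/2}$ of degree $\lfloor\delta k\rfloor$. By Lemma 1, replacing $E^2$ by $e^{-g}$ changes $\Lambda_0(Q^2)$ and $\nu(Q^2)$ by at most $C\mu(q^2)$. Therefore
$$|\Lambda_1(q^2)|\le C\sigma^{(1+\delta)k}\mu(q^2).$$

It follows that $\mu+c\,\sigma^{-(1+\delta)k}(\Lambda_1-\Lambda_1(1)\mu)$ lies in $\mathcal F_k$. By Lemma 2, $\Lambda_1-\Lambda_1(1)\mu$ is nonzero at some $x^\beta$ with $\beta\in\mathcal B$. Now let $\sigma\downarrow\rho_m$ and $\delta\downarrow0$. ∎

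### 4.3. Upper bounds for the infimum, and examples

Below order $2nm$, a relaxation in [10] is recognized as an upper bound for the infimum by means of a rank condition. At positive temperature, maximizing gives an upper bound at every order.

**COROLLARY 13.** *Let $p$ have degree $2m\ge2$ and infimum $p^*\ge-\infty$. Let $V=p_\lambda/T$ with $\lambda,T>0$, and put $\bar p_k=\sup_{L\in\mathcal F_k}L(p)$ for $k\ge m$. Then $p^*\le\mu(p)\le\bar p_k$. For fixed $\lambda$ and $T$, we have $\bar p_k-\mu(p)=O(\tau^{-k})$ for every $1<\tau<\rho_m$. Moreover, $\lim_{\lambda\downarrow0}\limsup_{T\downarrow0}\mu(p)=p^*$.*

*Proof.* The inequalities hold since $\mu\in\mathcal F_k$. Scaling the variables preserves (2) and brings $V$ to the form (4), so Theorem 12 applies. Finally, $\mu(p)\le\mu(p_\lambda)$, which tends to $\min p_\lambda$ as $T\downarrow0$, and $\min p_\lambda\to p^*$ as $\lambda\downarrow0$. ∎

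**EXAMPLE 1.** Let $n=1$, $V=x^4$ and $f=x^2$. Then $\mu(f)=\Gamma(3/4)/\Gamma(1/4)\approx0.33799$. By symmetry it suffices to consider even $L$. With $t=L(x^2)$, the equations give the even moments $1,\ t,\ \frac14,\ \frac{3t}4,\ \frac5{16},\ \frac{21t}{16}$. Positivity yields the following bounds.

| order $k$ | new bound | distance to $\mu(f)$ |
|---|---|---|
| 2 | $t\le1/2$ | 0.1620 |
| 3 | $t\ge1/\sqrt{12}$ | 0.0493 |
| 4 | $t\le1/\sqrt8$ | 0.0156 |
| 5 | $t\ge1/3$ | 0.0047 |

Each order already gains a factor above $3$. The asymptotic rate in Theorem 12 is $\rho_1\approx3.732$.

**EXAMPLE 2.** Let $G$ be a graph on $n$ nodes with maximum degree $d$, and consider the lattice $\phi^4$ model
$$V=\sum_ix_i^4+a\sum_ix_i^2-b\sum_{ij\in G}x_ix_j .$$
It is $(d+1,J)$-sparse with $J=\max(|a|,|b|)$. For every $G$, $a$ and $b$, the rate in Theorem 12 is $2-\sqrt3$.

For fixed $d$ and $J$, order $O(n+\log(1/\varepsilon))$ determines every correlation $\mu(x_ix_j)$ within $\varepsilon$. If $J$ is below a threshold depending only on $d$, order $O(\log(1/\varepsilon))$ suffices on graphs of any size.

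## 5. CONCLUSIONS

At positive temperature, exponential convergence takes the place of the finite convergence of gradient relaxations, for every polynomial with a positive definite leading form. For the perturbed polynomials of Jibetean and Laurent, the worst-case rate is the explicit algebraic number $1/\rho_m$. The number of variables, the original polynomial, the perturbation parameter and the temperature affect only factors that are subexponential in $k$.

These factors can be large. Our estimates are not uniform as $T\downarrow0$, so they do not improve the bound $2nm$ for minimization itself. The bound independent of $n$ is proved only for small coefficients. It remains open whether it extends to a spatial mixing assumption as in [5], and what the exact rate is for other leading forms.
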